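# Overapproximations of Conjunctive Queries Are Intractable at Fractional Widths Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Romero and Zeume proved that overapproximations of conjunctive queries by queries of bounded generalized hypertreewidth can be evaluated and identified in polynomial time. Queries of bounded *fractional* hypertreewidth form a larger tractable class, and so give sharper approximations. We show that, over schemas of unbounded arity, the two tractability results do not extend to this class.

For every fixed rational $w>1$, identifying an overapproximation of fractional hypertreewidth at most $w$ is EXPTIME-complete, and deciding whether one exists is EXPTIME-hard. Evaluating the (possibly infinite) overapproximation is EXPTIME-complete, even for queries whose exact evaluation takes polynomial time. For $1<w<3/2$ the same holds for submodular and adaptive width.

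We also determine what is gained by allowing a constant slack in the width. The resulting gap problem is solvable in time $N^{O(\log N)}$. This is optimal under Gap-ETH, and nearly optimal under ETH. In particular, under ETH, evaluation and identification are intractable for every class of queries that contains those of fractional hypertreewidth at most $1+\varepsilon$ and has bounded fractional hypertreewidth.

## 1 Introduction

A conjunctive query (CQ) that is too expensive to evaluate can be replaced by the closest query from a tractable class $\mathcal C$ [4]. If no answer may be lost, one looks for a *$\mathcal C$-overapproximation* of the given CQ $q$. This is a minimal member of $\mathcal C$ that contains $q$.

Barceló, Romero and Zeume [5] developed this notion for the class $\mathsf{GHW}(k)$ of CQs of generalized hypertreewidth at most $k$. A finite overapproximation need not exist, but they showed that there is always one with countably many atoms. They considered three problems.

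- *Evaluation:* does the possibly infinite overapproximation of $q$ hold in a given database?
- *Identification:* is a given member of $\mathcal C$ an overapproximation of $q$?
- *Existence:* does $q$ have a finite overapproximation?

For $\mathsf{GHW}(k)$, the first two are solvable in polynomial time [5, Corollaries 2–4]. Both reduce to the existential cover game of Chen and Dalmau [10].

Generalized hypertreewidth is not the limit of tractable evaluation. CQs in the class $\mathsf{FHW}(w)$, of fractional hypertreewidth at most $w$, can also be evaluated in polynomial time [15, 21]. Already $\mathsf{FHW}(2)$ is contained in no $\mathsf{GHW}(k)$ [15]. The natural way to improve the results of [5] is therefore to approximate within $\mathsf{FHW}(w)$. We prove that this cannot be done efficiently, however close $w>1$ is to the acyclic case $\mathsf{FHW}(1)=\mathsf{GHW}(1)$.

**Contributions.** The schema is part of the input, and its arity is not bounded. The upper bounds of [5] hold in this setting. For bounded arity, evaluation and identification are polynomial for $\mathsf{FHW}(w)$ too.

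1. *Unconditional intractability.* For every fixed rational $w>1$, evaluation and identification for $\mathsf{FHW}(w)$ are EXPTIME-complete, and existence is EXPTIME-hard (Theorem 1). Evaluation is hard even when $\lfloor w\rfloor+1$ atoms cover all variables of $q$. So for $w<2$ the approximation provably cannot be evaluated in polynomial time, although $q$ itself needs only one join followed by a filter. Identification of incomparable symmetric difference approximations, which is coNP-complete for $\mathsf{GHW}(k)$ [5], also becomes EXPTIME-hard.

2. *Other width measures.* For rational $1<w<3/2$, the same results hold for submodular width and adaptive width (Corollary 1).

3. *The price of constant slack.* Recognizing $\mathsf{FHW}(2)$ is NP-complete [14], but a decomposition of width $O(w^3)$ can be found in polynomial time for fixed $w$ [21]. One might hope that slack helps here as well. For all constants $1<w<W$, the gap problem between widths $w$ and $W$ is solvable in time $N^{O(\log N)}$ on inputs of size $N$. It is not solvable in time $N^{o(\log N)}$ under Gap-ETH, and a slightly weaker bound holds under ETH (Theorem 2). These lower bounds apply to every class between $\mathsf{FHW}(w)$ and $\mathsf{FHW}(W)$ (Corollary 2).

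| Approximating class | Evaluation and identification |
|---|---|
| $\mathsf{GHW}(k)$ | PTIME [5] |
| $\mathsf{FHW}(w)$, rational $w>1$ | EXPTIME-complete\* |
| submodular or adaptive width at most $w$, rational $1<w<3/2$ | EXPTIME-complete\* |
| any $\mathcal C$ with $\mathsf{FHW}(w)\subseteq\mathcal C\subseteq\mathsf{FHW}(W)$, $w>1$ | no $N^{o(\log N)}$ algorithm under Gap-ETH\* |

**Fig. 1.** The complexity of overapproximations. Starred entries are proved here.

The closest lower bounds we know concern the existential $k$-pebble game [19]. Kolaitis and Panttaja [18] proved it EXPTIME-complete when $k$ is part of the input, and Berkholz [7] proved an $N^{\Omega(k)}$ lower bound. We borrow their idea of a gadget that Spoiler can cross only by using all his resources.

Our setting has a further obstacle. The width is a constant, so each set that Spoiler may pebble admits only polynomially many useful answers [15]. The configuration of an exponential computation must therefore be stored in Spoiler's *choice* of the set, and he must be prevented from changing it at will. We control this choice through tight fractional covers. Such covers were used in [14] to prove that recognizing the width is hard. That hardness does not explain ours, since it also holds for $\mathsf{GHW}(2)$.

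Fractional covers have recently been used in refinement algorithms for homomorphism counts as well [2]. We know of no earlier lower bound for their existential game beyond those inherited from the integral case.

**Organization.** Section 2 introduces the fractional cover game, and Section 3 relates it to approximations. Section 4 proves the EXPTIME lower bounds. Section 5 treats constant slack, with one proof deferred to the appendix. Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Conjunctive queries and fractional hypertreewidth

**Queries.** All CQs in this paper are Boolean. We identify a CQ with its set of atoms, which can also be read as a database. The *scope* of an atom is its set of variables. A CQ is *self-join-free* if no relation symbol occurs twice.

We write $q\to\mathcal D$ if there is a homomorphism from $q$ to the finite database $\mathcal D$, that is, if $q$ holds in $\mathcal D$. The containment $q\subseteq p$ holds iff $p\to q$ [9]. The conjunction $p\wedge q$ is always taken over disjoint sets of variables.

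**Width.** A *fractional cover* of a set $S$ of variables assigns nonnegative weights to the scopes of $q$, so that the scopes containing each $x\in S$ have total weight at least $1$. For $w\ge1$, we call $S$ a *$w$-bag* if it has a fractional cover of total weight at most $w$. We use the same terms for hypergraphs. Scopes are $w$-bags, and so are subsets and homomorphic images of $w$-bags.

A *tree decomposition* assigns a set $\chi(\tau)$ of variables to each node $\tau$ of a tree. Every scope must lie in some $\chi(\tau)$, and the nodes containing any given variable must be connected. The class $\mathsf{FHW}(w)$ consists of the CQs with a tree decomposition into $w$-bags. It is closed under $\wedge$. Allowing only integral weights gives $\mathsf{GHW}(k)$. The members of $\mathsf{GHW}(1)$ are the *acyclic* CQs.

### 2.2 The fractional cover game

We modify the game of [10] by allowing Spoiler to pebble any $w$-bag of $q$. Formally, a *$w$-strategy* for Duplicator on $(q,\mathcal D)$ is a nonempty family $\mathcal F$ of maps from $w$-bags of $q$ to the elements of $\mathcal D$ such that:

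- each $f\in\mathcal F$ is a *partial homomorphism*, meaning that it sends every atom whose scope lies in $\operatorname{dom}f$ to a fact;
- $\mathcal F$ is closed under restrictions;
- if $f\in\mathcal F$ and $\operatorname{dom}f\cup\{x\}$ is a $w$-bag, then $f$ has an extension in $\mathcal F$ to that bag.

We write $q\leadsto_w\mathcal D$ if a $w$-strategy exists. Restricting and then extending gives the following property.

> (†) For each $f\in\mathcal F$ and each $w$-bag $S'$, some $f'\in\mathcal F$ with domain $S'$ agrees with $f$ on $\operatorname{dom}f\cap S'$.

The next lemma is a routine adaptation of the unraveling arguments in [5, 10, 19].

**Lemma 1.** *We have $q\leadsto_w\mathcal D$ iff every $p\in\mathsf{FHW}(w)$ with $p\to q$ satisfies $p\to\mathcal D$. The forward direction also holds for countably infinite $p$. For rational $w$, the relation $\leadsto_w$ is decidable in exponential time.*

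*Proof.* Let $\mathcal F$ be a $w$-strategy and let $h:p\to q$. Root a decomposition of $p$ into $w$-bags. Using (†) from the root downwards, choose maps $f_\tau\in\mathcal F$ with domain $h(\chi(\tau))$, each agreeing with the map at its parent. By connectedness, $f_\tau(h(x))$ is the same for all $\tau$ with $x\in\chi(\tau)$. These values define a homomorphism $p\to\mathcal D$.

For the converse, let $\mathcal F_0$ consist of all partial homomorphisms on $w$-bags. Let $\mathcal F_{r+1}$ consist of those $f\in\mathcal F_0$ that, for every $w$-bag $S'$, agree on $\operatorname{dom}f\cap S'$ with some member of $\mathcal F_r$ with domain $S'$. This sequence decreases. Its limit contains every $w$-strategy, and is itself one if it is nonempty. It can be computed in exponential time, using linear programming to recognize bags.

For each $w$-bag $S$ we define CQs $p_r(S)$. The CQ $p_0(S)$ has one copy of every atom of $q$, in which the variables outside $S$ are replaced by variables private to that copy. To obtain $p_{r+1}(S)$, add to $p_0(S)$ a copy of $p_r(S')$ for every $w$-bag $S'$, renaming apart all its variables outside $S\cap S'$.

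By induction, $p_r(S)$ maps to $q$ and has a decomposition into $w$-bags with root $S$. Also by induction, every homomorphism $p_r(S)\to\mathcal D$ restricts on $S$ to a member of $\mathcal F_r$. So if all $p_r(\emptyset)$ map to $\mathcal D$, the limit is nonempty. ∎

If the arity is bounded, then $w$-bags have bounded size and this algorithm takes polynomial time.

## 3 Approximations of Bounded Fractional Width

Let $\mathcal C$ be a class of CQs. A CQ $p\in\mathcal C$ is a *$\mathcal C$-overapproximation* of $q$ if $q\subseteq p$ and no $p'\in\mathcal C$ satisfies $q\subseteq p'\subsetneq p$. *Identification* asks whether a given $p$, promised to be in $\mathcal C$, is such a query. *Existence* asks whether there is one.

Since $\mathsf{FHW}(w)$ is closed under $\wedge$, a minimal member containing $q$ is a least one. Lemma 1 therefore gives the analogue of [5, Theorem 2]. For $p\in\mathsf{FHW}(w)$,

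$$p\text{ is an }\mathsf{FHW}(w)\text{-overapproximation of }q\iff p\to q\ \text{ and }\ q\leadsto_w p.\tag{1}$$

Let $q^{\mathcal C}$ be the countable conjunction of all members of $\mathcal C$ that contain $q$. *Evaluation* asks, given $q$ and $\mathcal D$, whether $q^{\mathcal C}$ holds in $\mathcal D$. By Lemma 1,

$$q^{\mathsf{FHW}(w)}\text{ holds in }\mathcal D\iff q\leadsto_w\mathcal D.\tag{2}$$

The same lemma shows that $q^{\mathsf{FHW}(w)}$ is the least countable CQ of width at most $w$ that contains $q$. It is thus the infinite overapproximation in the sense of [5, Section 4.4]. It is equivalent to the finite one whenever that exists.

Finally, $p\in\mathcal C$ is a *$\mathcal C$-$\Delta$-approximation* of $q$ if the set of databases on which it disagrees with $q$ is inclusion-minimal among members of $\mathcal C$. It is *incomparable* if neither of $p,q$ contains the other.

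We pass from evaluation to identification as follows. For a nonempty database $\mathcal D$, let $\widehat{\mathcal D}$ be $\mathcal D$ read as a CQ, with one extra atom that has a new relation symbol and contains all variables. This CQ is acyclic.

**Lemma 2.** *Let $1\le w\le W$ and $\mathsf{FHW}(w)\subseteq\mathcal C\subseteq\mathsf{FHW}(W)$.*

*(a) If $q\leadsto_W\mathcal D$, then every $p\in\mathcal C$ with $p\to q\wedge\widehat{\mathcal D}$ satisfies $p\to\widehat{\mathcal D}$. Hence $\widehat{\mathcal D}$ is a $\mathcal C$-overapproximation of $q\wedge\widehat{\mathcal D}$.*

*(b) If $q\not\leadsto_w\mathcal D$, then $\widehat{\mathcal D}$ is not a $\mathcal C$-overapproximation of $q\wedge\widehat{\mathcal D}$.*

*Proof.* (a) A homomorphism splits $p$ into two parts without common variables, mapped to $q$ and to $\widehat{\mathcal D}$. The first part lies in $\mathsf{FHW}(W)$, so it maps to $\mathcal D$ by Lemma 1.

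(b) Lemma 1 gives $p\in\mathsf{FHW}(w)$ with $p\to q$ and $p\not\to\mathcal D$. As $p$ does not use the new symbol, $p\not\to\widehat{\mathcal D}$. Thus $q\wedge\widehat{\mathcal D}\subseteq p\wedge\widehat{\mathcal D}\subsetneq\widehat{\mathcal D}$, and the middle query is in $\mathsf{FHW}(w)$. ∎

## 4 Intractability Beyond Generalized Hypertreewidth

**Theorem 1.** *Fix a rational $w>1$. The following hold for $\mathsf{FHW}(w)$ over schemas of unbounded arity.*

*(a) Evaluation is EXPTIME-complete, even for self-join-free CQs whose variables are covered by $\lfloor w\rfloor+1$ atoms.*

*(b) Identification is EXPTIME-complete, even for acyclic candidates.*

*(c) Existence is EXPTIME-hard.*

*(d) Deciding whether a given acyclic CQ is an incomparable $\Delta$-approximation of a given CQ is EXPTIME-hard.*

The upper bounds follow from (1), (2) and Lemma 1. For the lower bounds, put $k=\lfloor w\rfloor+1$ and write $w=a/b$, where $b\ge3$ and $k$ divides $a$. In Sections 4.1–4.5, "bag" means $w$-bag.

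The idea is as follows. Some variables of the query are divided into *slots*. Duplicator may make one slot defective, which adds only polynomially many tuples to each relation. A first pigeonhole gadget lets Spoiler reach a position without a defect. A second one lets him win if there is still no defect when he arrives there.

In between, Spoiler must keep a pebble in every slot at all times, since otherwise Duplicator makes an empty slot defective. The scopes are designed so that he can do this only by following a computation of an alternating machine.

### 4.1 Register games

A *register game* has a finite set $Q$ of *nodes*, distinct nodes $s,t\in Q$, two irreflexive sets of *arcs* $E_0,E_1\subseteq Q^2$, and Boolean registers $0,\dots,\ell-1$. Each node $u$ has a *guard* $g_u$, which is a partial valuation of the registers. It also has a set $F_u$ of *free* registers, disjoint from $\operatorname{dom}g_u$. The guard $g_s$ is total.

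A *configuration* is a triple $(u,\beta,c)$, where $\beta\in\{0,1\}$ and $c$ is a total valuation extending $g_u$. The *winning* configurations form the least set that contains $(u,\beta,c)$ whenever one of the following holds.

- **(W1)** $u=t$.
- **(W2)** $(u,\beta,c')$ is winning, where $c'$ results from $c$ by flipping a register in $F_u$.
- **(W3)** For some $(u,v)\in E_\beta$ such that $c$ extends $g_v$, both $(v,0,c)$ and $(v,1,c)$ are winning.

All other configurations are *safe*. The *initial* configuration is $(s,0,g_s)$.

**Lemma 3.** *Deciding whether the initial configuration is safe is EXPTIME-hard, even if $\ell$ is a positive multiple of $b$.*

*Proof.* EXPTIME equals alternating polynomial space [8]. Take such a machine with a binary tape that halts on all branches. Assume it has two transitions $\delta_0,\delta_1$ for each nonhalting state and symbol. Use one register for each tape cell and one for each pair of a state and a head position. Exactly one register of the second kind is set in the encoding of a machine configuration.

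Let $g_s$ encode the initial machine configuration, and add an arc from $s$ to a hub node. For each state, head position and scanned symbol, add an arc from the hub to a test node whose guard checks these data. Test nodes of accepting states have an arc to $t$.

From a nonhalting test node, add a path back to the hub for each $\delta_\beta$ that keeps the head on the tape. The path has two inner nodes. At the first, the registers changed by $\delta_\beta$ are free. The guard of the second prescribes their new values. All unspecified guards and sets of free registers are empty.

Every arc belongs to both $E_0$ and $E_1$, except that for a universal state the first arc of the path for $\delta_\beta$ belongs only to $E_\beta$. The rules for winning at the hub are then exactly the rules for acceptance. Finally, add unused registers, and recall that EXPTIME is closed under complement. ∎

### 4.2 The query

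Fix a game as in Lemma 3, and put $m=w\ell$. This is a multiple of $a$, and $m>\ell$. We call the elements of $\mathbb Z_m$ *groups*, and identify the first $\ell$ groups with the registers. The variables of $q$ are:

- the *anchors* $A=\{\alpha_r,\alpha'_r: r\in\mathbb Z_m\}$;
- the *cells* $X=\{x_i^0,x_i^1: 0\le i<\ell\}$;
- the nodes in $Q$;
- two sets $Y=\{y_r:r\in\mathbb Z_a\}$ and $Z=\{z_r:r\in\mathbb Z_a\}$.

Each variable in $A\cup Z$ has a *support* of $\ell$ groups:

$$\begin{aligned}
I(\alpha_r)&=\{r,\dots,r+\ell-1\},\\
I(\alpha'_r)&=\{r,\dots,r+\ell-2\}\cup\{r+\ell\},\\
I(z_r)&=\{rm/a,\dots,rm/a+\ell-1\}.
\end{aligned}$$

Every group lies in the supports of exactly $2\ell$ anchors and exactly $b$ members of $Z$. The support of $z_0$ is the set of registers. Let $B_i$ consist of the variables in $A\cup(Z\setminus\{z_0\})$ whose support contains $i$.

A *link* is a set of one of these forms: $\{u\}$ for a node $u$; $\{u,v\}$ for an arc $(u,v)$; $\{s,y\}$ for $y\in Y$; or $\{t,z_0\}$.

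A nonempty set $V\subseteq\{0,1\}$ is *allowed* for register $i$ at node $u$ if $V=\{g_u(i)\}$ whenever $g_u(i)$ is defined, and $|V|=1$ whenever $i\notin F_u$.

The CQ $q$ has one atom for each of the following scopes. Each atom has its own relation symbol and no repeated variables.

1. *Pairs:* all sets of two variables.
2. *Windows:* the sets $\{y_r,\dots,y_{r+b-1}\}$ for $r\in\mathbb Z_a$.
3. *Group scopes:* a group $i\ge\ell$ has the single scope $B_i$. A group $i<\ell$ has the scopes
$$B_i\cup P\cup\bigl(X\setminus\{x_i^\sigma:\sigma\notin V\}\bigr),$$
where $P$ is a link and $V$ is allowed for $i$ at every node of $P$.
4. *Covering scopes:* split each of $A,Y,Z$ into $k$ equal parts. The $r$-th covering scope is the union of the three $r$-th parts with $X\cup Q$.

The query has polynomial size, and its $k$ covering scopes contain all variables. For a set $S$ of variables, write $V_i(S)=\{\sigma:x_i^\sigma\in S\}$.

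**Lemma 4.** *The bags of $q$ have the following properties.*

*(a) $Y$ is a bag, and no proper superset of $Y$ is a bag.*

*(b) No bag contains all of $Z$ and a member of $Y$.*

*(c) Let $S\supseteq A$ be a bag. Then $S\cap(Q\cup Y\cup\{z_0\})$ is contained in a link. Each nonempty $V_i(S)$ is allowed for $i$ at every node in $S$.*

*(d) Let $P$ be a link, and for each register $i$ let $V_i$ be allowed for $i$ at every node of $P$. Then $A\cup(Z\setminus\{z_0\})\cup P\cup\{x_i^\sigma:i<\ell,\ \sigma\in V_i\}$ is a bag.*

*Proof.* Suppose that every scope meets a set $T$ in at most $|T|/w$ variables. A cover $\gamma$ of $T$ of weight at most $w$ then satisfies

$$|T|\le\sum_e\gamma(e)\,|e\cap T|\le|T|.$$

So $\gamma$ uses only scopes that meet $T$ in exactly $|T|/w$ variables, and it covers every member of $T$ with weight exactly $1$. We apply this to $Y$, $Z$ and $A$, for which $|T|/w$ is $b$, $b$ and $2\ell$. Pairs and covering scopes are strictly below these bounds, since $b\ge3$ and $k>w$.

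(a) Weight $1/b$ on every window covers $Y$. A group scope has at most one member of $Y$. Hence every cover of $Y$ of weight at most $w$ uses only windows, and covers nothing else.

(b) A group scope has at most $b$ members of $Z$. If it has a member of $Y$, then it belongs to a group $i<\ell$ and omits $z_0$. It then has only $b-1$ members of $Z$ and cannot be used.

(c) A cover of $S$ of weight at most $w$ uses only group scopes. Let $\gamma_i$ be the weight on group $i$. Then $\sum_{i\in I(\alpha)}\gamma_i=1$ for every anchor $\alpha$. Comparing $\alpha_r$ with $\alpha'_r$ gives $\gamma_{r+\ell-1}=\gamma_{r+\ell}$ for every $r$. Hence all $\gamma_i$ equal $1/\ell$.

A variable in $X\cup Q\cup Y\cup\{z_0\}$ occurs only in the groups $i<\ell$, whose total weight is $1$. If it lies in $S$, it therefore lies in every scope of positive weight in these groups. Each group has such a scope, and (c) follows from the definition of that scope.

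(d) Put weight $1/\ell$ on $B_i$ for each $i\ge\ell$, and on the scope given by $P$ and $V_i$ for each $i<\ell$. The total is $m/\ell=w$, and each listed variable lies in $\ell$ of these scopes. ∎

### 4.3 The database

The *slots* are the singletons $\{\alpha\}$ with $\alpha\in A$ and the pairs $\{x_i^0,x_i^1\}$. Let $J$ be the set of slots. Variables in slots take the values $0,1$. Nodes take values in $\{\mathsf{on}_0,\mathsf{on}_1,\mathsf{off}\}\cup J$. We use the following condition on partial assignments.

> (∗) There is no arc $(u,v)\in E_\beta$ such that $u$ has value $\mathsf{on}_\beta$ and $v$ has value $\mathsf{off}$.

A *background* is an assignment on $A\cup X\cup Q$ of one of three kinds.

- The *start background* gives $1$ to all slot variables and $\mathsf{on}_0$ to all nodes.
- The *$\mathsf{off}$-background* gives $1$ to all slot variables and $\mathsf{off}$ to all nodes.
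- For $j\in J$, a *$j$-background* gives $0$ to the variables of $j$ and $1$ to the other slot variables. On the nodes there are two options. Either all nodes have value $\mathsf{on}_0$, or all have value $j$ apart from at most two. In the second case, the exceptions take values in $\{\mathsf{on}_0,\mathsf{on}_1,\mathsf{off}\}$ subject to (∗).

Every background satisfies (∗) and is constant on each slot.

The variables in $Y\cup Z$ take the *ordinary* values $1,\dots,a-1$, or special values $\star$ and $\star_j$. A partial assignment is *basic* if it is injective on $Y$, injective on $Z$, and of one of the following types.

- A *start map* agrees with the start background. It uses ordinary values and $\star$ on $Y$, and attains $\star$. It uses ordinary values on $Z$.
- A *$j$-escape map*, for $j\in J\cup\{\mathsf{off}\}$, agrees with some $j$-background. It uses ordinary values on $Y$. It uses ordinary values and possibly $\star_j$ on $Z$.

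In $\mathcal D$, the relation of an atom with scope $e$ consists of all basic maps with domain $e$. There are $O(|J||Q|^2)$ backgrounds and $a$ is a constant, so $\mathcal D$ is computable in polynomial time.

### 4.4 Correctness

**Proposition 1.** *We have $q\leadsto_w\mathcal D$ iff the initial configuration is safe.*

For a valuation $c$, put $X_c=\{x_i^{c(i)}:i<\ell\}$. We prove the two directions separately.

**Lemma 5.** *If $q\leadsto_w\mathcal D$, then the initial configuration is safe.*

*Proof.* Let $\mathcal F$ be a $w$-strategy. Since all pairs are scopes, the restriction of any $f\in\mathcal F$ to two variables is basic. Call a configuration $(u,\beta,c)$ *realized* if $\mathcal F$ contains the map on $A\cup X_c\cup\{u\}$ that is $1$ on $A\cup X_c$ and $\mathsf{on}_\beta$ on $u$.

By Lemma 4(a), some member of $\mathcal F$ has domain $Y$. Its $a$ values are distinct, so some $y$ has value $\star$. Restrict to $y$, and extend to $A\cup X_{g_s}\cup\{s,y\}$. This set and all those used below are bags by Lemma 4(d). Every pair containing $y$ carries a start map, so the initial configuration is realized.

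We now show, by induction on the definition of winning, that no winning configuration is realized. Suppose $f$ realizes $(u,\beta,c)$.

*Case (W1).* Extend $f$ to $Z$. The $a$ values on $Z$ are distinct, so some $z$ has a value $\star_j$. Every pair containing $z$ then carries a $j$-escape map. If $j=\mathsf{off}$, this contradicts $f(t)=\mathsf{on}_\beta$. If $j\in J$, it contradicts the fact that $f$ gives $1$ to a variable of $j$.

*Case (W2).* Extend $f$ to the other cell of the flipped register. Cells in the same slot have equal values, so the new value is $1$. Dropping the old cell shows that $(u,\beta,c')$ is realized, contrary to the induction hypothesis.

*Case (W3).* Extend $f$ to $v$. By (∗), the new value is not $\mathsf{off}$. It is not a slot $j$ either, since that would force the value $0$ on the variable of $j$ in $\operatorname{dom}f$. So it is some $\mathsf{on}_{\beta'}$. Dropping $u$ shows that $(v,\beta',c)$ is realized, again a contradiction. ∎

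**Lemma 6.** *If the initial configuration is safe, then $q\leadsto_w\mathcal D$.*

*Proof.* Say that $S$ *holds* the valuation $c$ if $X_c\subseteq S$. Call a map $f$ on a bag $S$ *live* if:

- $S$ meets every slot, and $f$ is $1$ on all slot variables in $S$;
- $f$ is injective on $Y$ and on $Z$, with ordinary values;
- the nodes in $S$ have values in $\{\mathsf{on}_0,\mathsf{on}_1,\mathsf{off}\}$ satisfying (∗), and at least one has a value $\mathsf{on}_\beta$;
- whenever $f(u)=\mathsf{on}_\beta$ and $S$ holds $c$, the configuration $(u,\beta,c)$ is safe.

Such an $S$ contains $A$. By Lemma 4(c), it has at most two nodes, and every valuation it holds extends their guards.

Let $\mathcal F$ consist of the live maps and all basic maps on bags. It contains the empty map. We check the three conditions on a strategy.

*Restrictions.* Let $f\in\mathcal F$ have domain $S$, and let $S'\subseteq S$. Restrictions of escape maps are escape maps. A restriction of a start map that still attains $\star$ is a start map. In the remaining cases $f$ is live, or is a start map whose $\star$ has been dropped.

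If $S'$ misses a slot $j$, the restriction is a $j$-escape map. Indeed, a live map has at most two nodes, and a start map is constantly $\mathsf{on}_0$ on nodes. If no node of $S'$ has a value $\mathsf{on}_\beta$, the restriction is an $\mathsf{off}$-escape map.

Otherwise the restriction is live. This is immediate when $f$ is live. When $f$ is a start map, $S$ contains $A$ and a member of $Y$. By Lemma 4(c), its only node is $s$ and the only valuation it holds is $g_s$. The configuration $(s,0,g_s)$ is safe by assumption.

*Partial homomorphisms.* No scope contains $A$. The restriction of a member of $\mathcal F$ to a scope is therefore not live, so it is basic and gives a fact of $\mathcal D$.

*Extensions.* Let $f\in\mathcal F$ have domain $S$, and let $S^+=S\cup\{x\}$ be a bag with $x\notin S$.

First let $f$ be basic. If $x\in A\cup X\cup Q$, follow the background. Otherwise:

- For a $j$-escape map and $x\in Z$, one of the $a$ permitted values is unused.
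- For an escape map and $x\in Y$, an ordinary value is unused unless $Y\subseteq S^+$. In that case $S^+=Y$ by Lemma 4(a), and assigning $\star$ gives a start map.
- For a start map and $x\in Y$, one of the $a$ permitted values is unused.
- For a start map and $x\in Z$, Lemma 4(b) gives $Z\not\subseteq S^+$. So an ordinary value is unused.

Now let $f$ be live, and choose a node $u$ with $f(u)=\mathsf{on}_\beta$. Since $S$ holds some valuation and no configuration at $t$ is safe, $u\ne t$. All anchors are already in $S$, which leaves three cases.

- *$x\in Y\cup Z$.* Lemma 4(a) gives $Y\not\subseteq S^+$. Since $u\neq t$, Lemma 4(c) gives $z_0\notin S^+$. In either case an ordinary value is unused, and assigning it gives a live map.

- *$x$ is a cell of register $i$.* Assign $1$. Both cells of $i$ lie in $S^+$, so $i$ is free at every node of $S^+$ by Lemma 4(c). Each newly held valuation results from an old one by flipping $i$. Such a flip preserves safety by (W2).

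- *$x$ is a node $v$.* Then $u,v$ are the only nodes of $S^+$. If $(u,v)\notin E_\beta$, assign $\mathsf{off}$, which respects (∗). Otherwise, take a valuation $c$ held by $S$. It extends $g_v$ by Lemma 4(c). Since $(u,\beta,c)$ is safe, (W3) gives a safe configuration $(v,\beta',c)$. Assign $\mathsf{on}_{\beta'}$. Any other held valuation $c'$ differs from $c$ only in registers with both cells in $S^+$. These are free at $v$, so $(v,\beta',c')$ is safe too. ∎

### 4.5 Proof of Theorem 1

By Lemma 3 and Proposition 1, deciding $q\leadsto_w\mathcal D$ is EXPTIME-hard for the pairs just constructed. Part (a) follows from (2), and part (b) from Lemma 2 with $W=w$.

**Existence.** Put $q^*=q\wedge\widehat{\mathcal D}$. If $q\leadsto_w\mathcal D$, then $q^*$ has an overapproximation by Lemma 2.

Conversely, let $p$ be a finite $\mathsf{FHW}(w)$-overapproximation of $q^*$. By (1), there is a homomorphism $h:p\to q^*$, and $q^*\leadsto_w p$. In particular there is a $w$-strategy $\mathcal F$ on $(q,p)$. Let $U$ consist of the variables of $p$ that occur as values in $\mathcal F$ and that $h$ sends into $q$. If $U$ is empty, composing $\mathcal F$ with $h$ shows $q\leadsto_w\mathcal D$, as required.

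Suppose that $U$ is nonempty. Root a decomposition of $p$ into bags. Choose $\xi\in U$ whose topmost node $\tau$ is as deep as possible. By connectedness, every member of $U$ that shares an atom with $\xi$ lies in $\chi(\tau)$.

Take a map $x\mapsto\xi$ in $\mathcal F$, and let $x'$ be any other variable of $q$. The map extends to the pair $\{x,x'\}$, say by $x'\mapsto\xi'$. It sends the atom on this pair to an atom of $p$. As $h(\xi)$ lies in $q$ and $q$ is self-join-free, $h$ sends that atom back to the original one. So $h(\xi)=x$ and $h(\xi')=x'$. It follows that $\xi'\in U$, and hence $\xi'\in\chi(\tau)$.

Thus $h(\chi(\tau))$ contains all variables of $q$. They form a bag of $q^*$, and therefore of $q$. This contradicts Lemma 4(a), and proves (c).

**Symmetric difference approximations.** A homomorphism $q\to\mathcal D$ would use $\star$ on $Y$ and some $\star_j$ on $Z$. No basic map uses both, so $q\not\to\widehat{\mathcal D}$. Also $\widehat{\mathcal D}\not\to q$, because of the new symbol. The two queries are thus incomparable. We show that $\widehat{\mathcal D}$ is a $\Delta$-approximation of $q$ iff $q\leadsto_w\mathcal D$, following the argument in [5, Section 7.1].

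If $q\not\leadsto_w\mathcal D$, take $p\in\mathsf{FHW}(w)$ with $p\to q$ and $p\not\to\widehat{\mathcal D}$. The queries $p\wedge\widehat{\mathcal D}$ and $\widehat{\mathcal D}$ differ on the database $\widehat{\mathcal D}$. Wherever they differ, $p$ is false and hence so is $q$. So $p\wedge\widehat{\mathcal D}$ is strictly better.

If $q\leadsto_w\mathcal D$, let $p\in\mathsf{FHW}(w)$ disagree with $q$ only where $\widehat{\mathcal D}$ does. Both $q$ and $\widehat{\mathcal D}$ hold in the database $q\wedge\widehat{\mathcal D}$, so $p$ holds there. By Lemma 2(a), $p\to\widehat{\mathcal D}$, and therefore $q\not\to p$. On the database $p$, the query $p$ is true and $q$ is false. Hence $\widehat{\mathcal D}$ is true there too, and $p$ is equivalent to $\widehat{\mathcal D}$. This proves (d). ∎

### 4.6 Submodular and adaptive width

For a function $\mu$ on sets of variables, the *$\mu$-width* of a CQ is the minimum of $\max_\tau\mu(\chi(\tau))$ over its tree decompositions. The *submodular width* is the supremum of the $\mu$-widths over monotone submodular $\mu$ that vanish on $\emptyset$ and are at most $1$ on scopes. Restricting to additive $\mu$ gives the *adaptive width*. These measures satisfy $\mathrm{adw}\le\mathrm{subw}\le\mathrm{fhw}$ [22].

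**Corollary 1.** *For rational $1<w<3/2$, Theorem 1 also holds for the CQs of submodular width at most $w$, and for those of adaptive width at most $w$.*

*Proof.* We show that both classes equal $\mathsf{FHW}(w)$. Let $p$ have adaptive width at most $w$. Consider the graph in which two variables are adjacent if they share a scope.

Suppose this graph has an induced cycle of length at least four. Give weight $1/2$ to its vertices and $0$ to the others. Each scope has weight at most $1$, but every tree decomposition has a node containing three vertices of the cycle. This contradicts $w<3/2$.

The graph is therefore chordal, and $p$ has a tree decomposition into cliques. Each clique is contained in some node of every tree decomposition. So it has weight at most $w$ under every admissible additive $\mu$. By linear programming duality, it is a $w$-bag. ∎

## 5 Overapproximations with Constant Slack

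The reduction above depends on the exact value of $w$. We now ask what happens when an algorithm may use any width between two constants. Let $\mathrm{Gap}(w,W)$ be the promise problem of distinguishing $q\leadsto_W\mathcal D$ from $q\not\leadsto_w\mathcal D$.

A 3CNF formula with $M$ clauses is *$\varepsilon$-far* if every assignment falsifies at least $\varepsilon M$ clauses. *Gap-ETH* [13, 20] asserts that, for some $\varepsilon>0$, satisfiable formulas cannot be distinguished from $\varepsilon$-far ones in time $2^{o(M)}$. The Exponential Time Hypothesis (ETH), together with sparsification [17] and Dinur's PCP theorem [12], excludes time $2^{O(M/(\log M)^{c_0})}$ for this task, for some constants $\varepsilon,c_0>0$.

**Theorem 2.** *Fix rationals $1<w<W$. Over schemas of unbounded arity, on inputs of size $N$:*

*(a) $\mathrm{Gap}(w,W)$ is solvable in time $N^{O(\log N)}$.*

*(b) Under Gap-ETH, it is not solvable in time $N^{o(\log N)}$. Under ETH, it is not solvable in time $N^{O(\log N/(\log\log N)^{c_0})}$.*

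By Lemmas 1 and 2, an algorithm for evaluation or identification for any intermediate class solves the gap problem. This gives the following consequence.

**Corollary 2.** *Let $\mathsf{FHW}(w)\subseteq\mathcal C\subseteq\mathsf{FHW}(W)$ for constants $1<w<W$. The lower bounds of Theorem 2(b) hold for evaluation and identification of $\mathcal C$-overapproximations.*

### 5.1 A quasi-polynomial algorithm

We sparsify fractional covers by sampling, as in Althöfer's approximation of mixed strategies [3].

*Proof of Theorem 2(a).* Let $q$ have $n$ variables. Choose $d=O(\log N)$ such that $\exp(-2d(1/w-1/W)^2)<1/n$. For each sequence of $d$ atoms, form the *sampled set* of variables that occur in at least $d/W$ of them. Every sampled set is a $W$-bag.

Every nonempty $w$-bag $S$ lies in a sampled set. To see this, normalize a cover of $S$ to a probability distribution and draw $d$ atoms independently. Each $x\in S$ lies in each draw with probability at least $1/w$. By Hoeffding's inequality and a union bound, some outcome works for all $x\in S$.

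For every sampled set, list the partial homomorphisms on it that agree with some fact on each of its $d$ atoms. There are $N^{O(d)}$ sets and maps in total. Repeatedly delete any map that, for some sampled set, agrees with no remaining map on that set. Accept if some map survives.

If there is a $W$-strategy, then (†) shows that its maps on sampled sets are listed and never deleted. Conversely, if some map survives, the restrictions of the survivors to $w$-bags form a $w$-strategy. ∎

### 5.2 The lower bound

Increasing $W$ only makes the gap problem easier, so assume that $W$ is an integer. A *colored hypergraph* is a hypergraph without isolated vertices whose vertices are partitioned into nonempty color classes. A *transversal* is a set of vertices that meets every class. The following lemma is proved in the appendix.

**Lemma 7.** *Fix $\varepsilon>0$, $w>1$ and an integer $K\ge w$. Given a 3CNF formula with $M$ clauses, in time $2^{O(\sqrt M)}$ one can either establish that it is unsatisfiable or construct a colored hypergraph such that:*

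- *if the formula is satisfiable, some transversal is a $w$-bag;*
- *if the formula is $\varepsilon$-far, no transversal is a $K$-bag.*

It remains to turn a transversal into a win for Spoiler. The pigeonhole gadgets of Section 4 do not tolerate slack. We replace them by a construction modeled on the pebbling contradictions of proof complexity [6].

In the *black pebble game* on a directed acyclic graph, a node may be pebbled when all its predecessors carry pebbles. Pebbles may be removed at any time. For every $r$, there is such a graph with indegree at most two whose unique sink cannot be pebbled using at most $r$ pebbles at a time. A sufficiently tall pyramid has this property [11].

**Lemma 8.** *Fix $w>1$ and an integer $W\ge w$. From a colored hypergraph $H$ one can compute $q$ and $\mathcal D$ in polynomial time such that:*

*(a) if some transversal of $H$ is a $w$-bag, then $q\not\leadsto_w\mathcal D$;*

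*(b) if no transversal of $H$ is a $2W$-bag, then $q\leadsto_W\mathcal D$.*

*Proof.* Fix a graph $\Gamma$ as above for $r=3W$. Let $\operatorname{pre}(v)$ be the set of predecessors of $v$, and put $C_v=\{v\}\cup\operatorname{pre}(v)$. Let $J$ be the set of colors of $H$.

Each node $v$ of $\Gamma$ *owns* two kinds of variables:

- a *cell* $(v,x)$ for every vertex $x$ of $H$;
- a *port* $p_{v,\iota}$ for every map $\iota:\operatorname{pre}(v)\to J$.

For each port $p_{v,\iota}$ and each choice of edges $(e_u)_{u\in C_v}$ of $H$, the CQ $q$ has an atom with its own relation symbol and scope

$$\{p_{v,\iota}\}\cup\bigcup_{u\in C_v}\bigl(\{u\}\times e_u\bigr).$$

A *marking* is a partial map $\pi$ from the nodes of $\Gamma$ to $J$ that is undefined at the sink. A partial assignment $f$ *fits* $\pi$ if the following hold on its domain.

- $f(v,x)=1$ if $\pi(v)$ is defined and is the color of $x$. Otherwise $f(v,x)=0$.
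- Either $\pi(v)$ is defined and $f(p_{v,\iota})=\pi(v)$, or $\pi$ does not extend $\iota$ and $f(p_{v,\iota})=\bot$.

The relation of an atom consists of all assignments on its scope that fit some marking. As $\Gamma$ is fixed, the construction takes polynomial time.

(a) Let the transversal $T$ be a $w$-bag. Then $(C_v\times T)\cup\{p_{v,\iota}\}$ is a $w$-bag of $q$: transfer the weight of each edge $e$ to the scope in which all $e_u$ equal $e$.

Suppose $\mathcal F$ is a $w$-strategy. By (†), the restriction of any of its maps to a subset of a scope fits a marking. Call $v$ *clear* if $\mathcal F$ contains the zero map on $\{v\}\times T$. The sink is clear, since its cells can only take the value $0$.

Let $v$ be clear, and extend its zero map to $C_v\times T$. Suppose no predecessor of $v$ is clear. Then each $u\in\operatorname{pre}(v)$ has a cell $(u,x_u)$ with $x_u\in T$ and value $1$. Let $\iota(u)$ be the color of $x_u$, and extend the map to $p_{v,\iota}$.

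This port and the cells $(u,x_u)$ lie in a common scope. Any marking that they fit extends $\iota$, so the value of the port is a color $j$. Choose $x\in T$ of color $j$. The port shares a scope with $(v,x)$, which must therefore have value $1$. But it has value $0$.

So every clear node has a clear predecessor. This is impossible in a finite acyclic graph.

(b) We first record three properties of a $W$-bag $S$ of $q$.

- At most $3W$ nodes own variables of $S$, since each scope involves at most three nodes.
- $S$ has at most $W$ ports, since each scope has one.
- For every $v$, the set $S_v=\{x:(v,x)\in S\}$ misses more than $W$ colors. Indeed, $S_v$ is a $W$-bag of $H$, and adding at most $W$ vertices gives a $2W$-bag.

Call a marking *reachable* if its domain can be reached from the empty set in the black pebble game with at most $3W$ pebbles. Let $\mathcal F$ consist of the maps on $W$-bags that fit a reachable marking. This is a nonempty family of partial homomorphisms, closed under restrictions.

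Let $f\in\mathcal F$ have domain $S$ and fit the reachable marking $\pi$. Let $S\cup\{z\}$ be a $W$-bag with $z\notin S$. Remove from $\operatorname{dom}\pi$ all nodes that own no variable of $S$. The marking remains reachable, and $f$ still fits it.

If $z$ is a cell, $\pi$ determines its value. So let $z=p_{v,\iota}$. If $\pi(v)$ is defined, use that value. Otherwise, if $\pi$ does not extend $\iota$, use $\bot$.

In the remaining case, $v$ is unmarked and all its predecessors are marked. Every node of $\operatorname{dom}\pi\cup\{v\}$ owns a variable of $S\cup\{z\}$, so there are at most $3W$ of them. We may therefore pebble $v$. In particular, $v$ is not the sink.

Choose a color $j$ that is missed by $S_v$ and differs from $\iota'(v)$ for every port $p_{v',\iota'}\in S$ with $v\in\operatorname{pre}(v')$. This is possible by the second and third properties. Set $\pi(v)=j$ and $f(z)=j$.

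The cells of $v$ in $S$ have value $0$ and do not have color $j$, so they still fit. Ports with value $\bot$ still fit, since the choice of $j$ ensures that $\pi$ extends none of their maps $\iota'$. All other variables are unaffected. The extended map is thus in $\mathcal F$. ∎

*Proof of Theorem 2(b).* Apply Lemma 7 with $K=2W$, and then Lemma 8. This takes time $2^{O(\sqrt M)}$ and gives an instance of size $N\le2^{O(\sqrt M)}$. Satisfiable formulas yield $q\not\leadsto_w\mathcal D$, and $\varepsilon$-far formulas that are not already rejected yield $q\leadsto_W\mathcal D$. The two running times in the statement become $2^{o(M)}$ and $2^{O(M/(\log M)^{c_0})}$. ∎

## 6 Final Remarks

A class of CQs can have tractable evaluation while its overapproximations are provably intractable. For fractional hypertreewidth this happens at every rational width above one, and under ETH no constant slack repairs it.

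Three questions are not settled here.

- Our evaluation lower bounds concern the possibly infinite overapproximation. What is the complexity under the promise that a finite $\mathsf{FHW}(w)$-overapproximation exists? The identification and existence bounds already concern finite queries.
- We give no upper bound for existence. Is it in EXPTIME?
- Does Corollary 1 extend to submodular width $3/2$ and above?

## Appendix

*Proof of Lemma 7.* As in the quasi-polynomial lower bound for free games [1], we enumerate assignments to sets of about $\sqrt M$ clauses.

By repeating clauses and dividing $\varepsilon$ by four, we may assume $M=L^2$. Split the clauses into $L$ *blocks* of $L$ clauses each. A set of blocks is *small* if it has at most $(1-\varepsilon/2)L$ members. Choose a constant $d\ge1$ with

$$2K(1-\varepsilon/2)^d\le1-1/w.$$

**Samples of clauses.** We use two standard facts.

- There are explicit 8-regular graphs on $L^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [16, Section 8].
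- Suppose the nontrivial normalized eigenvalues of a regular graph have absolute value at most $\lambda$. A walk of $r$ random steps from a uniformly random vertex stays in a given set of density $\delta$ with probability at most $(\delta+\lambda)^r$ [16, Theorem 3.6].

Take a constant power of the first graph, with the clauses as vertices, so that $\lambda\le\varepsilon/4$. Choose an integer $C$ with $(1-\varepsilon/4)^C<1/(2K)$. Let $\mathcal R$ be the set of walks with $CL$ steps. It has $2^{O(L)}$ members and the following property.

> (‡) Any set of at least $\varepsilon M/2$ clauses is avoided by less than a $(2K)^{-L}$ fraction of the walks in $\mathcal R$.

**The hypergraph.** A color is a pair $(\bar U,R)$, where $\bar U=(U_1,\dots,U_{2K})$ is a tuple of small sets and $R\in\mathcal R$. Its vertices are the triples $(\bar U,R,\sigma)$, where $\sigma$ assigns the variables of the clauses in $R$ and satisfies these clauses.

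There is an edge for each pair $(P,\theta)$, where $P$ is a $d$-tuple of blocks and $\theta$ assigns the variables occurring in these blocks. We write $P\subseteq U$ if all blocks of $P$ lie in $U$. The edge $(P,\theta)$ contains the vertex $(\bar U,R,\sigma)$ iff

- $P\not\subseteq U_i$ for every $i$, and
- $\theta$ and $\sigma$ agree on their common variables.

Delete isolated vertices and empty edges. If some color now has no vertex, report that the formula is unsatisfiable. The next paragraph justifies this. The construction takes time $2^{O(L)}$.

**Satisfiable formulas.** Let $\theta^*$ be a satisfying assignment. In each color, choose the vertex given by the restriction of $\theta^*$. For each $P$, put weight $w/L^d$ on the edge given by $P$ and the restriction of $\theta^*$. The total weight is $w$. Each chosen vertex lies in at least a

$$1-2K(1-\varepsilon/2)^d\ge1/w$$

fraction of these edges. So the chosen transversal is a $w$-bag.

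**Far formulas.** Let the formula be $\varepsilon$-far, and suppose a transversal $T$ is a $K$-bag. Normalize its cover to a probability distribution $\mu$ on edges. The edges containing any given vertex of $T$ have mass at least $1/K$.

Choose small sets $U_1,U_2,\dots$ greedily. Call an edge $(P,\theta)$ *discarded* once $P$ lies in one of the chosen sets. As long as there is a small $U$ for which the undiscarded edges with $P\subseteq U$ have mass greater than $1/(2K)$, choose $U$ next. This stops after fewer than $2K$ steps. Pad the sequence with empty sets to obtain $\bar U$.

For each $R\in\mathcal R$, pick a vertex $(\bar U,R,\sigma_R)\in T$, and let $\mathcal E_R$ be the set of edges containing it. These edges are undiscarded and have mass at least $1/K$. Hence, for every small $U$,

$$\mu\{(P,\theta)\in\mathcal E_R:P\not\subseteq U\}\ge1/(2K).\tag{3}$$

Draw $L$ edges independently from $\mu$. Call the sequence *good for $R$* if all its edges lie in $\mathcal E_R$ and the union of their blocks is not small.

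At each step, with conditional probability at least $1/(2K)$, the next edge lies in $\mathcal E_R$ and, if the union so far is small, adds a new block to it. This follows from (3) while the union is small, and from $\mu(\mathcal E_R)\ge1/K$ afterwards. After $L$ such steps the union cannot be small. So the sequence is good for $R$ with probability at least $(2K)^{-L}$.

By averaging, one fixed sequence is good for at least a $(2K)^{-L}$ fraction of $\mathcal R$. Define a partial assignment $\theta$ by giving each variable its value in the first edge of this sequence that assigns it.

The blocks of the sequence omit fewer than $\varepsilon M/2$ clauses, and every completion of $\theta$ falsifies at least $\varepsilon M$ clauses. So the set $B$ of clauses that are fully assigned and falsified by $\theta$ has at least $\varepsilon M/2$ members.

If the sequence is good for $R$, then $\sigma_R$ agrees with $\theta$ on their common variables. Since $\sigma_R$ satisfies every clause of $R$, the walk $R$ avoids $B$. Thus at least a $(2K)^{-L}$ fraction of the walks avoid $B$, contradicting (‡). ∎
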